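# On the Accuracy Needed to Identify the Optimal Partition of Second Order Cone Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terlaky and Wang showed that the optimal partition $\mathcal B,\mathcal N,\mathcal R,\mathcal T$ of a second order cone optimization (SOCO) problem can be read from the central path once the barrier parameter $\mu$ is below a threshold that involves unspecified constants. We make the threshold explicit for primal and dual strictly feasible problems with integer data. Suppose that there are $m$ independent equality constraints, any number of linear inequalities, and $q\ge1$ cones of dimensions $n_1\ge\dots\ge n_q\ge3$, and that the data and the number of variables are bounded by $2^L$. With $r=\min\{q,m\}$, the accuracy
$$\log_2(1/\mu)=2^{O(r)}\,L\,m\prod_{j=2}^r\min\{n_j,m/r\}$$
suffices, on the central path and in its vicinity. Neither strict complementarity nor nondegeneracy is assumed. If two more three-dimensional cones are allowed and $L\ge2\log_2m+13$, the bound is optimal, up to the factor $2^{O(r)}$, among rules that inspect a single central point. This holds even when the two condition numbers of Terlaky and Wang are at least 1.

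**Key words:** Second Order Cone Optimization; Optimal Partition; Central Path; Error Bounds

**MSC:** 90C25, 90C51, 90C60

## 1. Introduction

In linear optimization with integer data, the optimal partition is visible on the central path as soon as $\log(1/\mu)$ exceeds an explicit polynomial in the input size [17]. For SOCO, the partition $\mathcal B,\mathcal N,\mathcal R,\mathcal T$ was introduced by Bonnans and Ramírez [6]. For a problem with $k$ cones, Terlaky and Wang [20, (3.39)] proved that it can be identified when
$$\mu<\min\left\{\frac{\sigma_1^2}{2k^2},\ \frac{\sigma_1\sigma_2}{4k^2},\ \Big(\frac{\min\{\sigma_1,\sigma_2\}}{2k\tau_3}\Big)^{1/\gamma}\right\}.\tag{1.1}$$
Here $\sigma_1,\sigma_2$ are condition numbers. The constants $\tau_3,\gamma$ govern the blocks in $\mathcal T$, and only their existence is established. Hence (1.1) does not say how small $\mu$ must be in terms of the input, or in which cases the polynomial complexity mentioned in [20, Section 5] is polynomial in the input size.

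Admissible exponents $\gamma$ follow from the error bounds of Sturm [18], Luo and Sturm [10], and Lourenço [9]. Mohammad-Nezhad and Terlaky used the identified partition to obtain quadratic convergence under nondegeneracy [11], and extended the analysis to semidefinite optimization [12]; see [2] for the convergence rate of that central path. An exponent alone, however, gives no threshold. The effective Łojasiewicz inequality of Basu and Mohammad-Nezhad [3] also controls the multiplicative constant, but its bound on the bit size of that constant is exponential in the number of variables. The size bounds of [4] for conic feasibility are likewise exponential in the dimensions. Systems with few quadratic constraints are known to have low algebraic complexity [7, 14], which suggests that one can do better.

We show that the relevant quantity is
$$\Phi=m\prod_{j=2}^r\min\{n_j,m/r\}.$$
Under full row rank, primal and dual strict feasibility, and integrality of the data, we prove the following.

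* The partition, including the three cases of $\mathcal T$, is identified when $\log_2(1/\mu)\ge2^{10r+26}L\Phi$. The rule involves no condition number (Theorem 3.7), and it extends to wide neighborhoods (Theorem 4.1).
* The partition can be computed in time polynomial in the input size and $2^r\Phi$ (Corollary 4.2). This is polynomial time for a fixed number of arbitrary cones, together with logarithmically many cones of bounded dimension and any number of linear inequalities.
* The threshold is sharp up to $2^{O(r)}$, for $m\ge6$ and $L\ge2\log_2m+13$, if two extra three-dimensional cones are allowed (Corollary 5.4). The lower bound comes from pairs of problems with $\sigma_1,\sigma_2\ge1$ that have different partitions and a common central point with very small $\mu$. Thus $\mathcal T$ alone can produce the worst case, even when it consists of one linear inequality.

Section 2 fixes the setting. Section 3 treats the central path, and Section 4 its vicinity. Section 5 gives the lower bounds, and Section 6 contains closing remarks.

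**Notation:** $\|\cdot\|$ is the Euclidean norm, and ";" stacks vectors in a column. For $v=(v_1;\bar v)$ we put $\Delta(v)=v_1-\|\bar v\|$, $Rv=(v_1;-\bar v)$ and $\det v=v^TRv$. For a polynomial $P$, $\|P\|_1$ is the sum of the absolute values of its coefficients.

## 2. Preliminaries

Let $\mathcal K^i=\{v\in\mathbb R^{n_i}\mid\Delta(v)\ge0\}$ and $\mathcal K=\mathcal K^1\times\dots\times\mathcal K^k$, where $n_1\ge\dots\ge n_k\ge1$ and $n=\sum_i n_i$. For $A=[A^1,\dots,A^k]\in\mathbb R^{m\times n}$ consider
$$(P)\ \ \min\{c^Tx\mid Ax=b,\ x\in\mathcal K\},\qquad (D)\ \ \max\{b^Ty\mid A^Ty+s=c,\ s\in\mathcal K\}.$$
Three assumptions are in force throughout.

**Assumption 1.** $\operatorname{rank}A=m\ge1$.

**Assumption 2.** $(P)$ and $(D)$ have feasible points with $x,s\in\operatorname{int}\mathcal K$.

**Assumption 3.** $L$ is a positive integer, $n\le2^L$, and the entries of $A,b,c$ are integers of absolute value at most $2^L$.

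Call block $i$ *curved* if $n_i\ge3$. The other cones are polyhedral. Let $q$ be the number of curved blocks, and define
$$r=\max\{1,\min\{q,m\}\},\qquad\nu_j=\min\{n_j,m/r\},\qquad\Phi=m\,\nu_2\cdots\nu_r,$$
$$\Lambda=2^{9r+23}L\Phi,\qquad\gamma=2^{-r-1}.$$

Let $\mathcal F$ be the set of primal-dual feasible triples $z=(x,y,s)$, and let $g(z)=x^Ts=c^Tx-b^Ty$. The optimal set $\mathcal F^*=\{z\in\mathcal F\mid g(z)=0\}$ is nonempty and compact.

Write $v\circ w=(v^Tw;\,v_1\bar w+w_1\bar v)$ and $\mathbf e=(1;0)$. The central point $z(\mu)$ is the unique $z\in\mathcal F$ with $x^i\circ s^i=\mu\mathbf e$ for all $i$. It depends continuously on $\mu>0$, and $g(z(\mu))=k\mu$; see [1, 20].

For $v,w\in\mathcal K^i$ we use three elementary facts:

* $v^Tw\ge v_1\Delta(w)$.
* If $v^Tw=0$ and $v,w\neq0$, then both lie on the boundary and $v$ is a positive multiple of $Rw$.
* For $t>0$, the equation $v\circ w=t\mathbf e$ holds if and only if $w$ is interior and $v=tRw/\det w$. In that case
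$$v_1\Delta(w)=\frac{t\,w_1}{w_1+\|\bar w\|}\ge\frac t2.\tag{2.1}$$

We also need the following classical result [5, Section 2.9].

**Lemma 2.1 (Siegel).** *A system of $U'$ homogeneous linear equations in $U\ge2U'$ unknowns, with integer coefficients of absolute value at most $C\ge1$, has a nonzero integer solution whose entries have absolute value at most $UC$.*

## 3. The identification of the optimal partition

The *indicators* of block $i$ are the four functions $x_1^i$, $\Delta(x^i)$, $s_1^i$, $\Delta(s^i)$ of $z$. They are concave, Lipschitz, and nonnegative on $\mathcal F$. We pair $x_1^i$ with $\Delta(s^i)$ and $s_1^i$ with $\Delta(x^i)$, and write $\varphi'$ for the partner of $\varphi$.

Let $\sigma(\varphi)=\max_{\mathcal F^*}\varphi$. We call $\varphi$ *persistent* if $\sigma(\varphi)>0$, and *vanishing* otherwise. The optimal partition of [6], refined by the three cases of $\mathcal T$ in [20], is the classification in Table 3.1.

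**Table 3.1.** *Persistent (+) and vanishing (0) indicators of block $i$.*

| | $\mathcal B$ | $\mathcal N$ | $\mathcal R$ | $\mathcal T$, case 1 | $\mathcal T$, case 2 | $\mathcal T$, case 3 |
|---|---|---|---|---|---|---|
| $x_1^i$ | + | 0 | + | 0 | + | 0 |
| $\Delta(x^i)$ | + | 0 | 0 | 0 | 0 | 0 |
| $s_1^i$ | 0 | + | + | 0 | 0 | + |
| $\Delta(s^i)$ | 0 | + | 0 | 0 | 0 | 0 |

In these terms, the condition number $\sigma_1$ of [20] is the least positive value among the $\sigma(\Delta(x^i))$ and $\sigma(\Delta(s^i))$, and $\sigma_2=2\min_{i\in\mathcal R}\min\{\sigma(x_1^i),\sigma(s_1^i)\}$.

For $z,\tilde z\in\mathcal F$ we have $(x-\tilde x)^T(s-\tilde s)=0$, so $x^T\tilde s+\tilde x^Ts=g(z)+g(\tilde z)$. Every block contributes nonnegatively to the left side. Hence each indicator satisfies
$$\varphi(z)\,\varphi'(\tilde z)\le g(z)+g(\tilde z).\tag{3.1}$$
This is the basic estimate of [20]. With $\tilde z$ strictly feasible, it shows that the sets $\mathcal F_t=\{z\in\mathcal F\mid g(z)\le t\}$ are compact.

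The equations of the central path involve all $k$ blocks. To avoid this dependence, we put the barrier on one block only. For $t>0$ let
$$Z_i(t)=\{z\in\mathcal F\mid x^i\circ s^i=t\mathbf e,\ \ (x^j)^Ts^j=0\text{ for }j\ne i\}.$$

**Lemma 3.1.** *The set $Z_i(t)$ is nonempty. The pair $(x^i,s^i)$ is the same for all its elements and is continuous in $t$. If $\varphi$ is an indicator of block $i$ and $\xi(t)>0$ is its value on $Z_i(t)$, then*
$$\varphi(z)\le4\xi(t)\quad\text{for all }z\in\mathcal F_t.\tag{3.2}$$

*Proof.* Maximize $b^Ty+\frac t2\ln\det s^i$ over the dual feasible points with $s^i$ interior. For a strictly feasible $x^0$ we have $b^Ty=c^Tx^0-s^Tx^0$, which decreases linearly with $\|s\|$. So the maximum is attained.

By Assumption 2 the Karush–Kuhn–Tucker conditions characterize the maximizers. With $x^i=tRs^i/\det s^i$, they are the conditions defining $Z_i(t)$. Since $\ln\det$ is strictly concave on $\operatorname{int}\mathcal K^i$, the block $s^i$ is unique, and hence so is $x^i$.

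If $t_l\to t>0$, then points $z_l\in Z_i(t_l)$ are bounded and accumulate only in $Z_i(t)$. This gives continuity. Finally, for $\tilde z\in Z_i(t)$, (3.1) gives $\varphi(z)\varphi'(\tilde z)\le2t$, while (2.1) gives $\xi(t)\varphi'(\tilde z)\ge t/2$. ∎

The next lemma gives an exponent, with no control of the constant. It is a form of the facial reduction error bounds of [9, 10, 18], and we include the proof for completeness.

**Lemma 3.2.** *Every vanishing indicator satisfies $\varphi(z)=O(g(z)^{2\gamma})$ on $\mathcal F_1$.*

*Proof.* Let $f^*$ be the optimal value. If $\varphi$ depends on $x$, put $v=x$ and $V=\{x\mid Ax=b,\ c^Tx=f^*\}$. Otherwise put $v=s$ and $V=\{c-A^Ty\mid b^Ty=f^*\}$. In both cases $v$ is bounded and $\operatorname{dist}(v,V)=O(g)$. In the primal case we may assume $b\ne0$: if $b=0$, then $g=x^Ts^0$ for a strictly feasible $s^0$, so $\|x\|=O(g)$.

Let $G_0=\mathcal K$. As long as $V$ misses the relative interior of the face $G_j\supseteq V\cap\mathcal K$, proper separation [16, Theorem 20.2] gives a vector $h_j$ that is orthogonal to all points of $V$, nonnegative on $G_j$, and not identically zero on $G_j$. Put $G_{j+1}=G_j\cap h_j^\perp$. Each $G_j$ is a product whose factors are $\{0\}$, rays, or whole cones $\mathcal K^i$.

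Let $\epsilon_j=\operatorname{dist}(v,V\cap\operatorname{span}G_j)$. The projection $w$ of $v$ on $\operatorname{span}G_j$ lies in $G_j$, and $\|v-w\|\le\epsilon_j$. Thus $0\le(h_j^i)^Tw^i\le h_j^Tw=O(\epsilon_j)$ for each $i$.

It follows that $w^i$ is within $O(\epsilon_j)$ of the $i$th factor of $G_{j+1}$, except when the old factor is a curved cone and $h^i_j$ is a positive multiple of some $(1;-u)$ with $\|u\|=1$. In that case
$$\|\bar w^i\|^2-(u^T\bar w^i)^2\le(w_1^i)^2-(u^T\bar w^i)^2=O(\epsilon_j),$$
so the distance is $O(\epsilon_j^{1/2})$. Since $V$ and $\operatorname{span}G_{j+1}$ are intersecting affine spaces, $\epsilon_{j+1}=O(\epsilon_j^{1/2})$. Moreover $\epsilon_{j+1}=O(\epsilon_j)$, unless the step both replaces a curved cone by a proper face and lowers $\dim(V\cap\operatorname{span}G_j)$.

There are at most $q$ such steps. In the dual case there are at most $\dim V\le m$. In the primal case the $h_j$ are linearly independent and lie in $\{A^Ty+\alpha c\mid b^Ty+\alpha f^*=0\}$, which has dimension at most $m$. So the last face $G$ satisfies $\operatorname{dist}(v,G)=O(g^{2^{-r}})$.

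On $G$ the function $\varphi$ is concave and nonnegative, and it vanishes at a relative interior point. Hence it vanishes on $G$, and the Lipschitz property finishes the proof. ∎

To control the constant, we show that $(t,\xi(t))$ satisfies a polynomial equation with small coefficients. The next lemma combines Siegel's lemma with elimination by counting monomials, in the manner of Wooley [21]. The weights make the bound sensitive to the individual cone dimensions.

**Lemma 3.3.** *Let $F_1,\dots,F_{M-1}$ be integer polynomials in $\kappa_1,\dots,\kappa_a$, $w_1,\dots,w_{M-a}$, and let $T,X$ be two of the variables $w$. Give $\kappa_j$ the weight $1/\nu_j\le1$. Suppose that $\|F_l\|_1\le H$, where $H\ge1$, and that $F_l$ has degree at most $d_l\in\{1,2,\dots\}$ in $w$ and weighted degree at most $o_l\ge0$ in $\kappa$. Let $\Omega>0$ satisfy $\sum_l o_l\le\Omega$, and put*
$$B=\Big\lfloor4e^{2\Omega+a+1}\prod_j\nu_j\prod_ld_l\Big\rfloor,\qquad D=MB.$$
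*Then there is a nonzero $P\in\mathbb Z[T,X]$, of degree at most $D$ in each variable and with $\|P\|_1\le(64H)^D$, that vanishes at every real common zero of the $F_l$ where their Jacobian has rank $M-1$.*

*Proof.* Put $F_M=T$, $d_M=1$, $o_M=0$ and $C=\binom{D+M}M$. Consider the products $X^\ell F^\alpha$, $\alpha\in\mathbb Z_{\ge0}^M$, with
$$0\le\ell\le B,\qquad\sum_ld_l\alpha_l\le D,\qquad\sum_lo_l\alpha_l\le2\Omega B.$$
Among the $C$ vectors $\beta\in\mathbb Z_{\ge0}^M$ with $\sum\beta_l\le D$, each coordinate has mean at most $B$. By Markov's inequality, at least half of them satisfy $\sum o_l\beta_l\le2\Omega B$. The map $\alpha_l=\lfloor\beta_l/d_l\rfloor$ has fibers of size at most $\prod d_l$. So the number $U$ of admissible pairs $(\ell,\alpha)$ satisfies
$$\frac{(B+1)C}{2\prod_l d_l}\le U\le(B+1)C\le8^D.$$

Each product has weighted degree at most $2\Omega B$ in $\kappa$ and degree at most $D+B$ in $w$. By comparison with the volume of a simplex, the number of possible monomials in $\kappa$ is at most
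$$\frac{(2\Omega B+a)^a}{a!}\prod_j\nu_j\le B^ae^{2\Omega+a}\prod_j\nu_j.$$
The number of possible monomials in $w$ is
$$\binom{D+B+M-a}{M-a}\le\Big(1+\frac1M\Big)^M\binom{D+M-a}{M-a}\le eB^{-a}C.$$
So at most $e^{2\Omega+a+1}C\prod\nu_j\le U/2$ monomials occur.

The coefficients of each product are bounded by $H^D$. Lemma 2.1 therefore gives a nontrivial linear relation among the products, with integer coefficients bounded by $UH^D$. Write it as
$$\sum_{\alpha\in\mathbb Z_{\ge0}^{M-1}}P_\alpha(T,X)\,F_1^{\alpha_1}\cdots F_{M-1}^{\alpha_{M-1}}=0,\qquad\|P_\alpha\|_1\le U^2H^D\le(64H)^D.$$
Let $P$ be a nonzero $P_\alpha$ whose order $|\alpha|=\sum\alpha_l$ has the least possible value, say $\ell_0$.

Consider a common zero where the Jacobian has rank $M-1$. For each $v\in\mathbb R^{M-1}$ there is a line through it on which $(F_1,\dots,F_{M-1})=\epsilon v+O(\epsilon^2)$. Divide the relation by $\epsilon^{\ell_0}$ and let $\epsilon\to0$. We get $\sum_{|\alpha|=\ell_0}P_\alpha v^\alpha=0$ at the zero, for all $v$. Hence $P$ vanishes there. ∎

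The optimality conditions for $Z_i(t)$ may be degenerate. The next proof replaces them by a small nondegenerate system.

**Lemma 3.4.** *Let $\xi$ be as in Lemma 3.1, and let $D_0=2^{9r+19}\Phi$. For every $t>0$ there is a nonzero $P\in\mathbb Z[T,X]$, of degree at most $D_0$ in each variable, with $\|P\|_1\le2^{15LD_0}$ and $P(t,\xi(t))=0$.*

*Proof.* Fix $z\in Z_i(t)$, and write $s^j(y)=c^j-(A^j)^Ty$.

1\. *Reduction.* A *support* consists of the following data:

* a set $J\not\ni i$ of curved blocks, and numbers $\lambda_j>0$ for $j\in J$;
* a finite set $E$ of affine functions on $\mathbb R^m$, with integer coefficients bounded by $2^{L+1}$;
* a common zero $y$ of $E$ such that $s^i(y)=s^i$, and $s^j(y)$ is a nonzero boundary point of $\mathcal K^j$ for $j\in J$.

These data are required to satisfy
$$b-A^ix^i-\sum_{j\in J}\lambda_jA^jRs^j(y)\in\operatorname{span}\{\nabla f\mid f\in E\}.$$
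The point $y$ need not be feasible for the remaining blocks.

A support is obtained from $z$ by treating each $j\ne i$ with $x^j\ne0$ as follows. If $s^j=0$, put the coordinates of $s^j(\cdot)$ into $E$. Otherwise $x^j=\lambda_jRs^j$ with $\lambda_j>0$. Then put $j$ into $J$ if it is curved, and put the active function $s_1^j(\cdot)\pm s_2^j(\cdot)$ into $E$ if $n_j=2$.

Choose a support with $|J|$ minimal. After discarding redundant functions, the gradients of $E$ are independent. Subject to these two conditions, choose $|E|$ maximal. This support has two properties.

(a) *The vectors $A^jRs^j(y)$, $j\in J$, and $\nabla f$, $f\in E$, are linearly independent.* Otherwise we could move $\lambda$ along a dependence until some $\lambda_j$ first reaches zero, which reduces $J$. In particular $|J|+|E|\le m$ and $|J|\le r$.

(b) *If $h\perp\nabla f$ for $f\in E$, $(A^i)^Th=0$, and $(A^j)^Th=\alpha_js^j(y)$ for $j\in J$, then $h=0$.* Suppose that some $\alpha_j\neq0$, and let $\alpha$ be one of largest absolute value. Replacing $y$ by $y+h/\alpha$ multiplies $s^j(y)$ by $1-\alpha_j/\alpha\ge0$. Where this factor is positive, rescale $\lambda_j$. Where it is zero, remove $j$ from $J$ and put the coordinates of $s^j(\cdot)$ into $E$. This reduces $J$, so all $\alpha_j$ must be zero. If now $h_l\ne0$, we can move $y$ along $h$ until $y_l=0$ and add the function $y_l$ to $E$. This contradicts the maximality of $|E|$.

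2\. *Nonsingularity.* Let $I=J\cup\{i\}$ and $\lambda_i=t/\det s^i$. The support yields a solution $(y,\lambda,\eta)$ of the square system
$$\begin{gathered}b=\sum_{j\in I}\lambda_jA^jRs^j(y)+\sum_{f\in E}\eta_f\nabla f,\qquad\lambda_i\det s^i(y)=t,\\ f(y)=0\ \ (f\in E),\qquad\det s^j(y)=0\ \ (j\in J).\end{gathered}\tag{3.3}$$
Let $(h,\dot\lambda,\dot\eta)$ lie in the kernel of its Jacobian, and put $v^j=-(A^j)^Th$. Then $h\perp\nabla f$ for $f\in E$, $s^j(y)^TRv^j=0$ for $j\in J$, and $\dot\lambda_i=-2\lambda_i(s^i)^TRv^i/\det s^i$. Multiplying the linearized first equation by $h^T$ gives
$$\sum_{j\in J}\lambda_j\det v^j+\lambda_i\left(\det v^i-\frac{2((s^i)^TRv^i)^2}{\det s^i}\right)=0.$$

For $j\in J$, the Cauchy–Schwarz inequality gives $\det v^j\le0$, with equality only if $v^j$ is a multiple of $s^j(y)$. Write $v^i=\alpha s^i+w$ with $(s^i)^TRw=0$. The bracket equals $\det w-\alpha^2\det s^i$. Since $s^i$ is interior, this is negative unless $v^i=0$.

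So every term vanishes, and (b) gives $h=0$. Then $\dot\lambda_i=0$, and (a) gives $\dot\lambda=0$ and $\dot\eta=0$. Hence the Jacobian is nonsingular.

3\. *Change of variables.* Let $j_0=\min I$ and $\zeta=1/\lambda_{j_0}$. Multiply the two equations in the first line of (3.3) by $\zeta$. Use the unknowns $y$, $\zeta$, $\zeta\eta_f$, and $\kappa_j=\zeta\lambda_j$ for $j\in I\setminus\{j_0\}$, and set $\kappa_{j_0}=1$.

For each $j\in I\setminus\{j_0\}$ with $n_j\le m/r$, introduce $p^j\in\mathbb R^{n_j}$ and the equations $p^j=\kappa_jRs^j(y)$. Write $A^jp^j$ for the corresponding term of the first equation.

Next adjoin $X=\xi(t)$. Let $(\alpha,\beta)=(1,1)$ if the indicator depends on $s^i$, and $(\alpha,\beta)=(\kappa_i,\zeta)$ if it depends on $x^i$. If the indicator is a first coordinate, or if $\bar s^i=0$, add the equation $\beta X=\alpha s_1^i(y)$. Otherwise add
$$(\alpha s_1^i(y)-\beta X)^2=\alpha^2\|\bar s^i(y)\|^2.$$
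In each case the derivative in $X$ is nonzero at our solution, so the Jacobian remains nonsingular. Finally, regard $t$ as a variable $T$.

4\. *Counting.* We have $M-1$ equations in $M\le3m+3\le6m$ variables. Of these, $a=|J|\le r$ are the $\kappa_j$, to which we give the weights $1/\nu_j$ with $\nu_j$ as in Section 2.

The $m$ scalar equations coming from the first equation of (3.3) have weighted degree at most $r/m$ each. The equations for each $p^j$ have total weighted degree 1. The equations for $T$ and $X$ contribute at most 3. So we may take $\Omega=2r+3$.

The degrees in the other variables satisfy $\prod d_l\le2^{|J|}\cdot2\cdot4\le2^{r+3}$. The $\nu_j$ are nonincreasing and at least 1, and $\nu_j\le2$ for $j>r$. Hence $\prod_{j\in I\setminus\{j_0\}}\nu_j\le2\Phi/m$.

Each coordinate of $s^j(y)$, as a polynomial, has $\|\cdot\|_1\le2^{2L+1}$. So we may take $H=2^{5L+4}$, and then $64H\le2^{15L}$. Lemma 3.3 applies with
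$$D\le6m\cdot4e^{5r+7}\cdot(2\Phi/m)\cdot2^{r+3}\le D_0.\qquad∎$$

**Lemma 3.5.** *Let $G(X)$ be one of the polynomials $0$, $1$, $X^{1/\gamma}$. Suppose that $t_l>0$, $\xi(t_l)\to\xi^*>0$, $t_l\to G(\xi^*)$, and $t_l\ne G(\xi(t_l))$ for all $l$. Then $2^{-\Lambda}\le\xi^*\le2^\Lambda$.*

*Proof.* Only finitely many polynomials obey the bounds of Lemma 3.4. So, along a subsequence, one $P$ vanishes at all points $(t_l,\xi(t_l))$. Expand
$$P(T,X)=\sum_\ell Q_\ell(X)\,(T-G(X))^\ell.$$
By the binomial theorem, $Q_\ell\in\mathbb Z[X]$ and $\|Q_\ell\|_1\le2^{D_0}\|P\|_1\le2^\Lambda$.

Take the least $\ell$ with $Q_\ell\ne0$. Dividing $P(t_l,\xi(t_l))=0$ by $(t_l-G(\xi(t_l)))^\ell$ and passing to the limit gives $Q_\ell(\xi^*)=0$. Every nonzero root of a nonzero integer polynomial $Q$ has modulus between $1/\|Q\|_1$ and $\|Q\|_1$. ∎

We can now bound all indicators in terms of the input alone. No centrality is needed for this step.

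**Theorem 3.6.** *Under Assumptions 1–3 the following hold.*

1. *Every persistent indicator has $\sigma(\varphi)\ge2^{-\Lambda}$.*
2. *Every vanishing indicator satisfies $\varphi(z)\le4\,g(z)^\gamma$ for all $z\in\mathcal F$ with $g(z)\le2^{-\Lambda/\gamma}$.*

*Proof.* 1. Let $\varphi$ belong to block $i$. Choose $t_l\to0$ and $z_l\in Z_i(t_l)$ converging to some $z^*\in\mathcal F^*$. By (3.2), $\xi(t_l)\ge\sigma(\varphi)/4$, so $\varphi(z^*)>0$. Lemma 3.5 with $G=0$ gives $\sigma(\varphi)\ge\varphi(z^*)\ge2^{-\Lambda}$.

2\. By Lemma 3.2, $\xi(t)<t^\gamma$ for all small $t$. If this inequality ever fails, there is a least $t^*>0$ with $\xi(t^*)=(t^*)^\gamma$. Apply Lemma 3.5 with $G=X^{1/\gamma}$ and $t_l\uparrow t^*$. It gives $t^*\ge2^{-\Lambda/\gamma}$. Hence $\xi(t)\le t^\gamma$ for $0<t\le2^{-\Lambda/\gamma}$. Now use (3.2) with $t=g(z)$; the case $g(z)=0$ is trivial. ∎

**Theorem 3.7.** *Under Assumptions 1–3, suppose that*
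$$\log_2(1/\mu)\ge2^{10r+26}L\Phi.$$
*Then an indicator $\varphi$ is persistent if and only if $\varphi(z(\mu))>4(k\mu)^\gamma$. Thus $z(\mu)$ determines the optimal partition through Table 3.1.*

*Proof.* Since $2\Lambda/\gamma=2^{10r+25}L\Phi$ and $k\le2^L$, we have $(k\mu)^\gamma<4^{-\Lambda}/2$. So item 2 of Theorem 3.6 covers the vanishing indicators.

If $\varphi$ is persistent, (3.1) gives $\varphi'(z(\mu))\le k\mu/\sigma(\varphi)$. By (2.1), item 1 of Theorem 3.6, and $4k\le2^\Lambda$,
$$\varphi(z(\mu))\ge\frac{2^{-\Lambda}}{2k}\ge2\cdot4^{-\Lambda}>4(k\mu)^\gamma.\qquad∎$$

## 4. Generalizations for approximate centers

For $z\in\mathcal F$ put $\mu=g(z)/k$. For $0<\omega\le1$ define
$$\mathcal V(\omega)=\{z\in\mathcal F\mid\mu>0,\ \ \varphi(z)\varphi'(z)\ge\omega\mu\text{ for every indicator }\varphi\}.$$
By [20, (4.11) and (4.17)], the neighborhood $\delta_c\le\tau$, $\eta_c\le\theta$ of that paper lies in $\mathcal V\big(\frac{1-\theta}{2\tau}\big)$. The usual wide neighborhood, defined by $s^i-\vartheta\mu Rx^i/\det x^i\in\mathcal K^i$ for all $i$, lies in $\mathcal V(\vartheta/2)$ by (2.1).

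**Theorem 4.1.** *Under Assumptions 1–3, let $z\in\mathcal V(\omega)$ and suppose that*
$$\log_2\frac1{k\mu}>2^{10r+25}L\Phi+2^{r+1}\log_2\frac1\omega.$$

1. *If $\varphi$ is persistent, then $\varphi(z)\ge\omega2^{-\Lambda}/k$ and $\varphi'(z)\le2^\Lambda k\mu$.*
2. *If $\varphi$ and $\varphi'$ are both vanishing, then $\frac\omega{4k}(k\mu)^{1-\gamma}\le\varphi(z)\le4(k\mu)^\gamma$.*
3. *An indicator $\varphi$ is persistent if and only if $\varphi(z)>4(k\mu)^\gamma$.*

*Proof.* The hypothesis says that $(k\mu)^\gamma<\omega4^{-\Lambda}$. The upper bounds in items 1 and 2 follow from (3.1) and Theorem 3.6. The lower bounds then follow from $\varphi\varphi'\ge\omega\mu$. Item 3 follows from item 1, Theorem 3.6, and $\omega2^{-\Lambda}/k\ge4\omega4^{-\Lambda}>4(k\mu)^\gamma$. ∎

The short-step method of [13] halves $\mu$ in $O(\sqrt k)$ iterations and stays in a fixed $\mathcal V(\omega)$. Started near $z(\mu^0)$ with $\mu^0\ge1$, it therefore identifies the partition within $O(\sqrt k\,(2^{10r}L\Phi+\log\mu^0))$ iterations. There is also a bound in the Turing model that needs no starting point.

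**Corollary 4.2.** *Under Assumptions 1–3, the optimal partition can be computed from $A,b,c$ in a number of bit operations polynomial in $n$, $L$ and $2^r\Phi$.*

*Proof.* Round $\Lambda$ up to an integer, and let $\epsilon=4^{-\Lambda/\gamma}$. By Theorem 3.6, $\max_{\mathcal F_\epsilon}\varphi$ is at least $2^{-\Lambda}$ if $\varphi$ is persistent, and at most $4^{1-\Lambda}$ otherwise. So it suffices to compute these $4k$ maxima to within $2^{-\Lambda-2}$.

Lemma 3.5 with $G=1$ gives $2^{-\Lambda}\le\xi(1)\le2^\Lambda$ for every indicator. By (3.2), $\|(x,s)\|\le2^{O(\Lambda)}$ on the convex set $\mathcal F_\epsilon$.

Let $\tilde z$ be the average of one point from each $Z_i(1)$, and let $z^*\in\mathcal F^*$. The point $(1-\epsilon/2)z^*+(\epsilon/2)\tilde z$ has gap $\epsilon/2$, and all its indicators are at least $\epsilon2^{-\Lambda}/(2k)$. Hence, in the coordinates $(x,s)$, the set $\mathcal F_\epsilon$ contains a ball of radius $\epsilon2^{-O(\Lambda)}$ in the affine space of the equality constraints. That space has a rational parametrization of polynomial size.

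Given a weak separation oracle and bounds on the inner and outer radii of a convex body, the ellipsoid method approximates the maximum of a linear function over the body. Its running time is polynomial in the input size and the logarithms of the radii and of the accuracy [8, Chapter 4]. Apply it to $\{(z,\alpha)\mid z\in\mathcal F_\epsilon,\ -1\le\alpha\le\varphi(z)\}$, which is described by rational second order cone constraints. ∎

## 5. The sharpness of the bounds

We construct two problems that have different optimal partitions and share a central point with very small $\mu$.

**Lemma 5.1.** *Let blocks $k-1$ and $k$ be one-dimensional, with $k-1\in\mathcal T$, $A^k=0$ and $c^k=1$. Suppose that some $\tilde z\in\mathcal F_\epsilon$, $\epsilon>0$, has $\tilde s^{k-1}\ge k+1$. Exchange these two blocks in $A$ and $c$ to obtain a second problem. Then the two problems have different optimal partitions, and they have the same central point for some $\mu\le\epsilon$.*

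*Proof.* Since $s^k\equiv1$, we have $k\in\mathcal N$. So the partitions differ.

By (3.1), $\tilde s^{k-1}x^{k-1}(\epsilon)\le(k+1)\epsilon$, and therefore $s^{k-1}(\epsilon)=\epsilon/x^{k-1}(\epsilon)\ge1$. On the other hand, $s^{k-1}(\mu)\to0$ as $\mu\to0$. Thus $s^{k-1}(\mu)=1=s^k(\mu)$ for some $\mu\in(0,\epsilon]$. Then also $x^{k-1}(\mu)=\mu=x^k(\mu)$, so $z(\mu)$ is central for both problems. ∎

The examples are written in the form $(D)$, as minimization problems in $y$. A constraint $\|w\|^2\le\tau\upsilon$ with $\tau,\upsilon\ge0$, where $w,\tau,\upsilon$ are affine in $y$, is represented by the block $s^i=(\tau+\upsilon;\tau-\upsilon;2w)$.

At an optimal solution where these blocks are nonzero, each has $x^i=\frac\lambda2Rs^i$ for some $\lambda\ge0$. The equation $Ax=b$ then says that these numbers $\lambda$, together with the $x^i$ of the linear blocks, are Lagrange multipliers. Here the quadratic constraints are read as $\|w\|^2-\tau\upsilon\le0$.

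In Khachiyan's classical example, each convex quadratic constraint squares a number; see [15]. We need a cone of dimension $O(d)$ to raise a small number to the power $d$, while all multipliers stay away from zero. To this end we write an indefinite quadratic as a difference of convex ones. Tarasov and Vyalyi [19] used differences in a related way to simulate arithmetic circuits.

Let $p\ge2$, $d_1\ge1$, $d_2,\dots,d_p\ge2$ and $W\ge2^{13}p^2$. The variables are $u^j\in\mathbb R^{d_j}$ for $1\le j\le p$, with the conventions $u_0^j=1$, $u^j_{d_j+1}=0$ and $\delta_j=u^j_{d_j}$. Put $\rho_l=Wu_l^1-u^1_{l-1}$ for $1\le l\le d_1$, so that
$$\delta_1=W^{-d_1}+\sum_lW^{l-1-d_1}\rho_l.$$
For $2\le j\le p$ define the convex functions
$$h_j^\pm=\sum_{l=0}^{d_j}(u_l^j\pm u^j_{l+1})^2-1\mp\delta_{j-1}=2\|u^j\|^2\pm\Big(2\sum_{l=0}^{d_j-1}u^j_lu^j_{l+1}-\delta_{j-1}\Big),$$
and set $h^+_{p+1}=0$. Consider
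$$\min\ \sum_l\rho_l+h_2^++2\delta_p^2\quad\text{s.t.}\quad\rho_l\ge0\ \ (1\le l\le d_1),\qquad h_j^-+h^+_{j+1}\le0\ \ (2\le j\le p).\tag{5.1}$$

**Lemma 5.2.** *Problem (5.1) is strictly feasible, and its optimal set is nonempty and bounded. At every optimal solution, all Lagrange multipliers are at least 1, and*
$$0<\delta_p\le W^{-d_1d_2\cdots d_p}.$$

*Proof.* 1. *Feasibility and a first bound.* Take $\rho_l=1$, and $u^j=\big(\frac{p+1-j}{4p^2};0\big)$ for $j\ge2$. Then $h_j^-+h_{j+1}^+\le3/W-1/(4p^2)<0$, so the problem is strictly feasible.

Since $h_j^++h_j^-=4\|u^j\|^2$, adding the quadratic constraints to the objective shows that the objective is at least $\sum\rho_l+4\sum_{j\ge2}\|u^j\|^2$ on the feasible set. So the optimal set is nonempty and bounded.

The point with $\rho=0$, $u^2=(W^{-d_1};0)$ and $u^j=0$ for $j\ge3$ is feasible, with value at most $2/W$. Hence every optimal solution has $\|u^j\|\le1/100$ for $j\ge2$.

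2\. *Stationarity.* Let $\pi_l$ and $\lambda_2,\dots,\lambda_p$ be multipliers of the two groups of constraints. Put $\lambda_1=1$, $\theta_j=\lambda_j-\lambda_{j-1}$ and $S_j=\lambda_j+\lambda_{j-1}$ for $2\le j\le p$, and $\theta_{p+1}=4\delta_p$. Stationarity in $\rho_l$ gives
$$\pi_l=1+\theta_2W^{l-1-d_1}.\tag{5.2}$$
If $\lambda_{j-1}>0$, then with $a_j=\theta_j/(2S_j)$ stationarity in $u^j$ gives
$$u_l^j=a_j(u^j_{l-1}+u^j_{l+1})\quad(1\le l<d_j),\qquad\delta_j+\frac{\theta_{j+1}}{4S_j}=a_ju^j_{d_j-1}.\tag{5.3}$$
In particular $a_j=u_1^j/(1+u_2^j)$, so $|a_j|\le1/99$. This forces $\lambda_j>0$, because $\lambda_j=0$ would give $a_j=-1/2$.

By induction, all $\lambda_j$ are positive, and all quadratic constraints are active. With $E_j=\sum_{i=j}^p\|u^i\|^2$ we obtain $h_j^-=-4E_{j+1}$. Therefore
$$|\delta_{j-1}-2u_1^j|\le4E_j\qquad(2\le j\le p).\tag{5.4}$$

3\. *Decay.* We show, for $j=p,p-1,\dots,1$, that
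$$\operatorname{sign}\theta_{j+1}=\operatorname{sign}\delta_j\quad\text{and}\quad E_{j+1}\le\delta_j^2,\tag{5.5}$$
where $\operatorname{sign}0=0$. This is clear for $j=p$. Assume it for some $j\ge2$, and put $\chi=\frac43|u_1^j|\le\frac1{75}$.

By the sign condition, the last equation of (5.3) gives $|\delta_j|\le|a_j||u^j_{d_j-1}|$. Since $|a_j|/(1-|a_j|\chi)\le\chi$, the other equations then give $|u_l^j|\le\chi|u^j_{l-1}|$ successively for $l=d_j,\dots,1$.

Hence $E_j\le\|u^j\|^2+\delta_j^2\le2(u_1^j)^2$, and (5.4) yields $|\delta_{j-1}-2u_1^j|\le\frac12|u_1^j|$. So $\delta_{j-1}$, $u_1^j$, $a_j$ and $\theta_j$ have the same sign, and $|u_1^j|\le\frac23|\delta_{j-1}|$. This proves (5.5) for $j-1$. It also gives
$$|\delta_j|\le\chi^{d_j}\le|\delta_{j-1}|^{d_j}.\tag{5.6}$$

4\. *Positivity.* Since $\delta_1\ge W^{-d_1}>0$, we have $\theta_2>0$. By (5.2), $\pi_l>1$, so $\rho=0$ and $\delta_1=W^{-d_1}$.

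Suppose that $\delta_{j-1}>0$, so that $a_j>0$. Since $|u^j_{l+1}|\le\chi^2|u^j_{l-1}|$, equations (5.3) give $u_l^j>0$ successively for $l<d_j$. The last equation and (5.5) then give $\delta_j>0$.

Thus all $\delta_j$ and $\theta_j$ are positive, and so $\lambda_j\ge1$. The bound on $\delta_p$ follows from (5.6). ∎

We now use $\delta_p^2$ as the curvature of the objective in a new direction. In this way the small number affects neither $\sigma_1$ nor $\sigma_2$. Item 2 below is a variant of the familiar repeated squaring examples [15, 18].

**Theorem 5.3.** *In each of the following cases, let $2^L\ge2^{13}m^2$. Then there are two problems over the same cone that satisfy Assumptions 1–3, have $\sigma_1=1$ and $\sigma_2\ge1$, have different optimal partitions, and have the same central point for some $\mu$ as indicated.*

1. *Let $p\ge2$, $d_1\ge1$, $d_2\ge\dots\ge d_p\ge2$ and $m=4+\sum d_j$. There are $p+2$ curved blocks, of dimensions at most $d_2+3,\ 2d_2+4,\dots,2d_p+4,\ 3,\ 3$. The set $\mathcal T$ consists of one block of dimension one, and $\log_2(1/\mu)\ge2Ld_1\cdots d_p$.*
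2. *Let $p,d\ge1$ and $m=p+d+1$. There are $p$ curved blocks, all of dimension three, and $\log_2(1/\mu)\ge2^pLd$.*

*Proof.* Put $W=2^L$. In both constructions $n\le4m$, the data are integers bounded by $W$, and $s$ determines $y$. So Assumptions 1 and 3 hold.

In both, $(D)$ will be strictly feasible with a nonempty bounded optimal set. This implies that $(P)$ is strictly feasible. Indeed, otherwise $b\notin\operatorname{int}(A\mathcal K)$, and separation gives $h\ne0$ with $-A^Th\in\mathcal K$ and $b^Th\ge0$. Such an $h$ is a recession direction of the dual optimal set.

1\. In the variables $u,t,t_+,t_-,\alpha$, minimize $\sum\rho_l+t+t_++t_-$ subject to the constraints of (5.1) and
$$h_2^+\le t,\qquad\delta_p^2\le t_+(1+\alpha),\qquad\delta_p^2\le t_-(1-\alpha),\qquad W\alpha\ge0,\qquad1\ge0.$$
The last two constraints are blocks $k-1$ and $k$. The constraints involving $h_j^\pm$ are represented with $\upsilon=1$, which gives the stated dimensions. Strict feasibility follows from Lemma 5.2, by taking $\alpha=1/2$ and $t,t_\pm$ large.

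Every feasible point has $0\le\alpha\le1$ and $t_++t_-\ge2\delta_p^2$. Equality is attainable with $\alpha=0$, and when $\delta_p\ne0$ it requires $\alpha=0$. So the optimal solutions consist of an optimal $u$ for (5.1), together with $t=h_2^+$, $t_\pm=\delta_p^2$ and $\alpha=0$.

Stationarity in $t,t_+,t_-$ shows that the three new quadratic constraints have multiplier 1. Stationarity in $\alpha$ then gives $x^{k-1}=0$. The multipliers of the constraints taken from (5.1) are multipliers for that problem, and so are at least 1.

Consequently, the blocks $\rho_l\ge0$ lie in $\mathcal B$ with $x^i\ge1$. The curved blocks lie in $\mathcal R$ with $s_1^i\ge1$ and $x_1^i\ge1/2$. Also $\mathcal N=\{k\}$ and $\mathcal T=\{k-1\}$. Thus $\sigma_1=1$ and $\sigma_2\ge1$.

Modify an optimal solution by setting $\alpha=1/2$, $t_+=\frac23\delta_p^2$ and $t_-=2\delta_p^2$. The result is feasible, has gap $\frac23\delta_p^2\le W^{-2d_1\cdots d_p}$, and has $s^{k-1}=W/2\ge k+1$. Apply Lemma 5.1.

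2\. In the variables $\alpha_0,\dots,\alpha_p,w_1,\dots,w_d$, with $w_0=\alpha_0$, minimize $\alpha_p$ subject to
$$\alpha_{j-1}^2\le\alpha_j\ \ (1\le j\le p),\qquad w_l\le Ww_{l-1}\ \ (1\le l\le d),\qquad Ww_d\ge0,\qquad1\ge0.$$
Setting all variables to $1/2$ gives a strictly feasible point, and the only optimal solution is zero.

By stationarity and complementarity, the constraint $\alpha_{p-1}^2\le\alpha_p$ has multiplier 1 and all other multipliers are zero. So this block is in $\mathcal R$, block $k$ is in $\mathcal N$, the others are in $\mathcal T$, and $\sigma_1=\sigma_2=1$.

The feasible point $\alpha_j=W^{-d2^j}$, $w_l=W^{l-d}$ has objective value $W^{-d2^p}$ and $s^{k-1}=W\ge k+1$. Pair it with an optimal $x$ and apply Lemma 5.1. ∎

To compare this with Theorem 3.7, fix $q\ge1$, dimensions $n_1\ge\dots\ge n_q\ge3$, an integer $m\ge6$, and an integer $L$ with $2^L\ge2^{13}m^2$. Compute $r$ and $\Phi$ from these numbers.

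Let $\mathcal C$ be the class of problems satisfying Assumptions 1–3 that have at most $m$ equality constraints and at most $q+2$ curved blocks, the $j$th largest of which has dimension at most the $j$th entry of $(n_1,\dots,n_q,3,3)$. An *identification rule* is any map that assigns a partition to a cone $\mathcal K$ and a point $(x,y,s)$. Let $\beta(\mathcal C)$ be the infimum of the numbers $\beta$ for which some rule is correct at $z(\mu)$ for all problems in $\mathcal C$ and all $\mu<2^{-\beta}$.

**Corollary 5.4.** *We have*
$$L\max\{8^{-r}\Phi,\ 2^{r/2-2}m\}\ \le\ \beta(\mathcal C)\ \le\ 2^{11r+50}L\Phi.$$
*The same bounds hold for the subclass of problems with $\sigma_1,\sigma_2\ge1$.*

*Proof.* A problem in $\mathcal C$ has its own parameters $r'\le r+2$ and $\Phi'$. If $r'\le r$, then $\Phi'\le(r/r')^{r'}\Phi\le2^r\Phi$. If $r'>r$, then $r=q$ and $\Phi'\le9\Phi$. So Theorem 3.7 gives the upper bound.

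No rule is correct for both problems of a pair from Theorem 5.3 at their common central point. Item 2, with $p=\lceil r/2\rceil$ and $d=m-p-1\ge m/4$, gives $\beta(\mathcal C)\ge2^{r/2-2}Lm$. If $r=1$ or $\nu_2<8$, then $8^{-r}\Phi\le m/8$, and we are done.

Otherwise let $p\le r$ be the largest index with $\nu_p\ge8$. Then $p\ge2$ and $m\ge16$. Take $d_1=\lceil m/4\rceil$, and $d_j=\lfloor\nu_j/4\rfloor$ for $2\le j\le p$. These numbers satisfy $4+\sum d_j\le m$, and for $j\ge2$ they satisfy $d_j\ge\max\{2,\nu_j/8\}$ and $2d_j+4\le n_j$. So the problems of item 1 belong to $\mathcal C$, and
$$2d_1\cdots d_p\ge\frac m2\prod_{j=2}^r\frac{\nu_j}8\ge8^{-r}\Phi.\qquad∎$$

The lower bound is at least $L(2^r\Phi)^{1/9}$, and the upper bound is at most $2^{50}L(2^r\Phi)^{11}$. Hence, over any family of such classes, the required accuracy is polynomial in the dimensions and $L$ if and only if $2^r\Phi$ is. Table 5.1 lists some special cases.

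**Table 5.1.** *Worst-case value of $\log_2(1/\mu)$ needed for identification.*

| Cone structure | $\beta(\mathcal C)$ |
|---|---|
| $q$ fixed | $\Theta\big(Lm\prod_{j=2}^q\min\{n_j,m\}\big)$ |
| $n_2$ bounded, $n_1$ arbitrary | $2^{\Theta(r)}Lm$, up to a constant factor |
| $q\ge m$ | $2^{\Theta(m)}L$ |

## 6. Conclusions

For strictly feasible SOCO problems with integer data, we replaced the threshold (1.1) by an explicit one that depends only on $L$, $m$ and the cone dimensions. It holds on the central path and in wide neighborhoods. In the setting of Corollary 5.4 it is optimal up to $2^{O(r)}$. The examples also show that $\sigma_1$ and $\sigma_2$ do not control the difficulty of identification: a single linear inequality in $\mathcal T$ can force the full accuracy.

We have not optimized the numerical constants or the exponent $\gamma$, and the base of the factor $2^{O(r)}$ remains undetermined. The lower bounds concern rules that inspect one central point. They do not exclude a polynomial-time algorithm that uses $A,b,c$ in another way, and we do not know whether one exists when $2^r\Phi$ is superpolynomial.

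## References

[1] F. Alizadeh and D. Goldfarb, Second-order cone programming, *Mathematical Programming*, 95: 3–51 (2003).

[2] S. Basu and A. Mohammad-Nezhad, On the central path of semidefinite optimization: degree and worst-case convergence rate, arXiv:2105.06630.

[3] S. Basu and A. Mohammad-Nezhad, Improved effective Łojasiewicz inequality and applications, arXiv:2211.10034.

[4] V. Blanco, V. Magron and M. Martínez-Antón, On the complexity of $p$-order cone programs, arXiv:2501.09828.

[5] E. Bombieri and W. Gubler, *Heights in Diophantine Geometry*, Cambridge University Press, 2006.

[6] J. F. Bonnans and H. Ramírez C., Perturbation analysis of second-order cone programming problems, *Mathematical Programming*, 104: 205–227 (2005).

[7] D. Grigoriev and D. V. Pasechnik, Polynomial-time computing over quadratic maps I: sampling in real algebraic sets, *Computational Complexity*, 14: 20–52 (2005).

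[8] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[9] B. F. Lourenço, Amenable cones: error bounds without constraint qualifications, *Mathematical Programming*, 186: 1–48 (2021).

[10] Z.-Q. Luo and J. F. Sturm, Error analysis, in: H. Wolkowicz et al. (Eds.), *Handbook of Semidefinite Programming*, Kluwer, 2000.

[11] A. Mohammad-Nezhad and T. Terlaky, Quadratic convergence to the optimal solution of second-order conic optimization without strict complementarity, Report 17T-014, Lehigh University.

[12] A. Mohammad-Nezhad and T. Terlaky, On the identification of the optimal partition for semidefinite optimization, Report 17T-008, Lehigh University.

[13] R. D. C. Monteiro and T. Tsuchiya, Polynomial convergence of primal-dual algorithms for the second-order cone program based on the MZ-family of directions, *Mathematical Programming*, 88: 61–83 (2000).

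[14] J. Nie and K. Ranestad, Algebraic degree of polynomial optimization, *SIAM J. on Optimization*, 20: 485–502 (2009).

[15] G. Pataki and A. Touzov, How do exponential size solutions arise in semidefinite programming?, *SIAM J. on Optimization*, 34 (2024).

[16] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[17] C. Roos, T. Terlaky and J.-Ph. Vial, *Interior Point Methods for Linear Optimization*, Springer, 2006.

[18] J. F. Sturm, Error bounds for linear matrix inequalities, *SIAM J. on Optimization*, 10: 1228–1248 (2000).

[19] S. P. Tarasov and M. N. Vyalyi, Semidefinite programming and arithmetic circuit evaluation, *Discrete Applied Mathematics*, 156: 2070–2078 (2008).

[20] T. Terlaky and Z. Wang, On the identification of the optimal partition of second order cone optimization problems, *SIAM J. on Optimization*, 24: 385–414 (2014). Statements and numbering are cited from Report 12T-010, Lehigh University.

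[21] T. D. Wooley, A note on simultaneous congruences, *J. of Number Theory*, 58: 288–297 (1996).
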